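# How Much Text Does Composition Need? Optimal Learning of the Syntactic RAND-WALK Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the syntactic RAND-WALK model of Frandsen and Ge, each of $n$ words has a vector in $\mathbb R^d$, and a two-word phrase has the vector $v_a+v_b+T(v_a,v_b,\cdot)$ for an unknown tensor $T$. We determine how much text is needed to learn this rule. Suppose documents have $\ell$ positions, with $2\le \ell\le d$, and a fraction $p$ of the positions carry a phrase. Then $\tilde\Theta\big((nd^2+d^4/p)/(\ell\varepsilon^2)\big)$ positions are necessary and sufficient to recover all parameters to relative error $\varepsilon$, for every small $\varepsilon$ above an explicit vanishing floor. The algorithm runs in polynomial time.

We also show that three-word statistics can be dispensed with. Given the vectors of a large Gaussian vocabulary, a smoothed tensor can be learned from $\Theta(d^4/\varepsilon^2)$ phrases observed with no context at all. A bounded number of context words saves only a constant factor.

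## 1 Introduction

A phrase can mean something that its words do not add up to, and most phrases are too rare to be given vectors of their own. A rule for composing word vectors must therefore be learned from the phrases that occur and then applied to those that do not. This paper asks how much text that takes, and which statistics of the text are needed.

Frandsen and Ge (2019) gave a setting in which these questions are precise. They extended the RAND-WALK model of Arora et al. (2016) so that a latent discourse vector can emit a syntactic pair, such as a noun with its adjective. The two words interact through a tensor $T$, and the resulting phrase vector is $v_a+v_b+T(v_a,v_b,\cdot)$. They proved that a three-word pointwise mutual information, between a pair $(a,b)$ and a context word $w$, equals $T(v_a,v_b,v_w)/d$ up to an additive error. This suggests learning the model by Tucker decomposition.

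Their formula leaves the learning problem open. The main term is typically $O(1/\sqrt d)$, while the error bound is at least $\log n/\sqrt d$, so the formula does not imply recovery even from unlimited text. Moreover, most entries of the empirical tensor are undefined until about $n^3$ triples have been seen. The authors conjectured that sparse triple counts caused some of the errors in their experiments.

We solve the learning problem, with matching upper and lower bounds, for rotation-invariant walks. When documents have $\ell\le d$ positions, learning the tensor to relative error $\varepsilon$ takes $\Theta(d^4/(\ell\varepsilon^2))$ phrases, and learning the word vectors takes $\tilde\Theta(nd^2/(\ell\varepsilon^2))$ words. At $\ell=d$ and constant accuracy, this is one phrase per tensor entry and one word per embedding coordinate, up to constants and logarithms. A learner who is shown the discourse vectors cannot do better. The algorithm uses one eigendecomposition and one averaging pass.

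The lower bound at $\ell=1$ is only $d^4/\varepsilon^2$, although a document is then a bare phrase. We show that this bound is attained too. The frequencies of phrases reveal the *lengths* of their composed vectors, and these lengths almost always determine the vectors. Cubic moments give all of $T$ except its alternating part. That part solves a linear system, obtained by comparing the phrase $(a,b)$ with its reversal $(b,a)$. So composition can be learned from two-word counts, and one context word per phrase improves the number of phrases needed by only a constant factor.

All of our results concern the model, and we report no experiments. Like Frandsen and Ge, we assume that a parser marks the syntactic pairs.

### 1.1 Related work

**Learning log-linear discourse models.** Arora et al. (2016) derived population formulas for RAND-WALK. Lu, Jin and Cai (2023) proved entrywise finite-sample bounds for a variant with correlated word vectors, assuming a corpus of length $\tilde\Omega(n^4d^5)$. Xu et al. (2023) developed entrywise inference when the corpus is large enough for every word pair to occur. Neither work treats composition, and we know of no earlier recovery guarantee or lower bound for the composition tensor. Learning low-rank probability matrices from sparse counts was studied by Huang et al. (2018).

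**Composition and context.** Mitchell and Lapata (2010) compared additive and multiplicative rules. Arora et al. (2018) related a word's vector linearly to the average vector of its contexts, and Khodak et al. (2018) used this relation to embed phrases that occur in a corpus. We borrow their context average, and center it in the spirit of negative sampling (Mikolov et al., 2013). Merrill et al. (2022) showed, in a different model, that sentence probabilities can determine entailment.

**Moments and sums of squares.** Three-view moment methods are standard for latent variable models (Anandkumar et al., 2014). Our features are score functions, as in Janzamin et al. (2014). Ottaviani and Turatti (2024) study when a generic sum of squares determines its summands up to rotation. Learning from bare phrases is a structured problem of that kind. Here the additive part of the rule removes the rotation and makes a stable algorithm possible.

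## 2 Preliminaries

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The vector $g\in\mathbb R^d$ is standard Gaussian, $c$ is uniform on the unit sphere, and $H(x)=xx^\top-I$. The uniform average over the vocabulary is $\operatorname{avg}$. For a vector-valued function $f$ of a uniform word, of $c$, or of $g$, put $\|f\|_*=\|\mathbb E ff^\top\|^{1/2}$.

A constant $K\ge1$ is fixed throughout. The symbols $\lesssim,\asymp,C$ involve constants that depend only on $K$. We assume that $n$ is large in terms of $K$ and that $\log^2n\le d\le n^{2/3}$.

**Tensor basics.** A tensor is a trilinear form $T(x,y,z)$, and a dot marks an open slot. For orthogonal $Q$, put $T^Q(x,y,z)=T(Qx,Qy,Qz)$. Let $\|T\|_\flat$ be the largest operator norm among the three $d\times d^2$ flattenings of $T$. Then $\|T\|_F\le\sqrt d\,\|T\|_\flat$.

Let $T^+$ and $T^-$ be the parts of $T$ that are symmetric and antisymmetric in the first two slots. A tensor is *alternating* if every exchange of two slots changes its sign. We write $T=S+A$, where $A$ is the orthogonal projection of $T$ onto the alternating tensors.

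Let $\mathrm{sym}_{13}$ and $\mathrm{sym}_{23}$ average over the exchange of the indicated slots. Their sum has eigenvalue $2$ on the trivial representation of the permutation group, $1/2$ and $3/2$ on the standard representation, and $0$ on the sign representation. Hence
$$S=(\mathrm{sym}_{13}+\mathrm{sym}_{23})^\dagger(\mathrm{sym}_{13}T+\mathrm{sym}_{23}T),\tag{1}$$
and the pseudoinverse has norm at most $2$.

Let $B(P,X)$ be the symmetrization of $\sum_kP_{ijk}X_{i'j'k}$ in $(i,i')$ and in $(j,j')$. It is the coefficient tensor of the biquadratic form $\langle P(x,y,\cdot),X(x,y,\cdot)\rangle$. Before symmetrization it is a product of two flattenings, so
$$\|B(P,X)\|_F\le\min\{\|P\|_\flat\|X\|_F,\ \|P\|_F\|X\|_\flat\}.\tag{2}$$

**Spherical averages.** Let $\beta_k(x)=\sum_{j\ge0}\frac{(|x|^2/4)^j}{j!\,(d/2+k)_j}$, where $(\cdot)_j$ is the rising factorial. Then $\beta_0(x)=\mathbb Ee^{\langle x,c\rangle}$, and the series gives
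$$\nabla\beta_k(x)=\frac{\beta_{k+1}(x)\,x}{d+2k},\qquad 1\le\beta_{k+1}(x)\le\beta_k(x)\le e^{|x|^2/2d}.\tag{3}$$
With $\theta=\beta_2/((d+2)\beta_1)\le1/d$, differentiation yields
$$\mathbb E\,e^{\langle x,c\rangle}c=\frac{\beta_1(x)}d\,x,\qquad \mathbb E\,e^{\langle x,c\rangle}cc^\top=\frac{\beta_1(x)}d\big(I+\theta(x)xx^\top\big).\tag{4}$$

## 3 Syntactic RAND-WALK with a finite corpus

This section defines the learning problem and states the results. The algorithms are in Section 4 and the proofs are in Appendix A.

### 3.1 The model

Put $M_x=I+T(x,\cdot,\cdot)$, so that $M_xc=c+T(x,\cdot,c)$. We abbreviate $M_{v_a}$ to $M_a$.

**Definition 1.** Fix a tensor $T$. A corpus is generated as follows.

1. The word vectors are independent, with $v_w=s_wg_w$. The scales $s_w\in[1/K,K]$ are identically distributed and independent of the Gaussians $g_w$. The matrix $V$ has rows $v_w$.
2. A document has discourse vectors $c_1,\dots,c_\ell$. They form a Markov chain on the unit sphere, started from the uniform law, whose kernel commutes with all orthogonal maps. We require $\lambda:=\mathbb E\langle c_1,c_2\rangle\ge1-K/d$.
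3. Position $t$ emits a *main word* $w_t$, with $\Pr[w_t=a]\propto e^{\langle v_a,c_t\rangle}$. With probability $p$ it also emits a *dependent* $w_t'$, with $\Pr[w'_t=b]\propto e^{\langle v_b,M_{w_t}c_t\rangle}$. The pair $(w_t,w'_t)$ is a *phrase*.
4. The corpus consists of $m$ documents that are independent given $V$. It has $N=m\ell$ positions.

The emissions are those of Frandsen and Ge, and their step length $O(1/\sqrt d)$ implies the condition on $\lambda$. We have added rotation invariance, a lower bound on the scales, and the division into documents. The learner knows $d,p,\lambda,K$ and the law of $s$, and sees which words form phrases.

**Definition 2.** A tensor is *$K$-bounded* if $\|T\|_F^2\le Kd$ and, with probability at least $1-n^{-100}$ over $V$, all words $a,b$ satisfy
$$\|M_a\|^2\le Kd/\log n,\qquad\|M_a\|_F^2\le Kd,\qquad|T(v_a,v_b,\cdot)|^2\le Kd.$$
It is *$K$-balanced* if $\|T\|_\flat\le K$.

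The three displayed conditions are those of Frandsen and Ge, with the first one weakened. Balanced tensors are $C$-bounded (Section 5). The tensor term is comparable to $v_a+v_b$ when $\|T\|_F^2\asymp d$. We therefore measure relative error by
$$\mathrm{err}^2=\min_{Q\text{ orthogonal}}\Big\{\frac{\|\hat VQ-V\|^2}{n}+\frac{\|\hat T^Q-T\|_F^2}{d}\Big\}.$$
If $\mathrm{err}\le1$ and $\|V\|\lesssim\sqrt n$, multilinearity shows that the composed vectors have mean squared error $O(d\cdot\mathrm{err}^2)$ over all $n^2$ phrases, seen or unseen.

### 3.2 The amount of text

Let $\iota=0$ if the scale $s$ is constant, and $\iota=1$ otherwise. Expectations are over $V$ and the corpus.

**Theorem 1.** *Let $2\le\ell\le d$. There is a polynomial-time algorithm such that, for every $K$-bounded $T$,*
$$\mathbb E\,\mathrm{err}^2\lesssim\frac{d^4}{pN\ell}+\log^2n\,\Big(\frac{nd^2}{N\ell}+\frac dn+\frac\iota d\Big).$$

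Both sampling terms are necessary, regardless of running time.

**Theorem 2.** *Let $\ell\ge1$ and $\ell_*=\min(\ell,d)$.*

*(i) Let $T_0$ be $K$-balanced and let $0<\rho\le1$. Every estimator, even one that is given $V$, satisfies*
$$\sup_{\|T-T_0\|_\flat\le\rho}\ \frac{\mathbb E\|\hat T-T\|_F^2}{d}\gtrsim\min\Big\{\rho^2,\frac{d^4}{pN\ell_*}\Big\}.$$

*(ii) Let $T=0$. Every estimator, even one that is given the first $\lfloor n/2\rfloor$ rows of $V$, satisfies*
$$\frac{\mathbb E\|\hat V-V\|_F^2}{nd}\gtrsim\min\Big\{1,\frac{nd^2}{N\ell_*}\Big\}.$$

*With $d$ in place of $\ell_*$, both bounds hold even if the discourse vectors are revealed.*

**Corollary 1.** *Let $2\le\ell\le d$ and $C\log^2n\,(d/n+\iota/d)\le\varepsilon^2\le1/C$. Let $N^*$ be the least corpus length at which some estimator has $\mathbb E\,\mathrm{err}^2\le\varepsilon^2$ for all $K$-balanced tensors. Then*
$$\frac{nd^2+d^4/p}{\ell\varepsilon^2}\ \lesssim\ N^*\ \lesssim\ \frac{nd^2\log^2n+d^4/p}{\ell\varepsilon^2}.$$

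The factor $d/\ell$ over the parameter count has a simple source. A word carries $O(1)$ nats about a $d$-dimensional discourse vector, so a document reveals only an $O(\ell/d)$ fraction of that vector's variance.

### 3.3 Composition without context

Now let $s=1$ and suppose that only isolated phrases are observed. With an infinite vocabulary, the vectors of a phrase would be
$$x=c+g,\qquad y=M_xc+g',\tag{5}$$
where $g'$ is an independent Gaussian. In this limit we can say exactly what is identifiable. Define
$$\sigma(T)=\min\{\|B(T^+,D)\|_F:\ D\text{ alternating},\ \|D\|_F=1\}.$$

**Proposition 1.** *The following are equivalent.*

1. *$T$ and $T'$ give the same law in (5).*
2. *$|x+y+T(x,y,\cdot)|=|x+y+T'(x,y,\cdot)|$ for all $x,y$.*
3. *$T'-T$ is alternating and $B(T+T',T'-T)=0$.*

*In particular, the law always determines $S$, and it determines $T$ if $\sigma(T)>0$.*

Some condition on $T$ is needed, since an alternating tensor and its negative give the same law. Section 5 shows that $\sigma(T)$ is bounded below by a constant for the coordinatewise product, and after a random perturbation of any balanced tensor. The next theorem concerns the actual, finite vocabulary.

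**Theorem 3.** *Let $s=1$ and let $T=S+A$ be $K$-balanced. The learner receives $m$ independent phrases with no context. It also receives a matrix $\hat V$, independent of the phrases given $V$. Let the orthogonal matrix $Q$ minimize $\|\hat VQ-V\|_F$, and suppose $\mathbb E\|\hat VQ-V\|_F^2\le\eta^2nd$. A polynomial-time algorithm returns $\hat S$ and $\hat T$ with*
$$\frac{\mathbb E\|\hat S^Q-S\|_F^2}{d}+\sigma(T)^2\,\frac{\mathbb E\|\hat T^Q-T\|_F^2}{d}\ \lesssim\ \frac{d^4}m+\frac{d^3}n+d^5\eta^2.$$

By (2), $\sigma$ is $1$-Lipschitz in $\|\cdot\|_\flat$. So Theorem 2(i) shows that the term $d^4/m$ is optimal even among tensors with $\sigma\gtrsim1$. It remains optimal when each phrase comes with a bounded number of context words.

For $\ell=2$, the word vectors in Theorem 1 are computed from ordinary bigram counts. Hence the whole model can be learned from two-word counts once $\sigma(T)\gtrsim1$ and $n\ge Cd^6\varepsilon^{-2}\log^2n$. We do not claim that this condition on $n$, or the error floors in Theorems 1 and 3, are optimal.

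## 4 Learning

Let $\mathbb E^r$ denote expectation under the prior on $(s,v)$ tilted by $e^{\langle v,r\rangle}$. This is the emission law for an infinite vocabulary. Given $s$, the tilted vector has law $N(s^2r,s^2I)$. The feature $\psi=v/s^2$ therefore satisfies
$$\mathbb E^r\psi=r\quad\text{for all }r,\qquad\mathbb E^c\,\psi v^\top=I+h\,cc^\top\quad\text{for }|c|=1,\tag{6}$$
where $z=\mathbb Ee^{s^2/2}$ and $h=\mathbb E[s^2e^{s^2/2}]/z$. Odd moments of $c$ vanish, so
$$d\,\mathbb E_c\,\mathbb E^c[\psi\otimes M_vc\otimes c]=\mathcal LT,\qquad\mathcal LX:=X+dh\,\mathbb E[c\otimes X(c,\cdot,c)\otimes c].\tag{7}$$
The linear map $\mathcal L$ is known. Since $\langle X,\mathcal LX\rangle=\|X\|_F^2+dh\,\mathbb E|X(c,\cdot,c)|^2$, its inverse is a contraction.

### 4.1 Learning with context

Divide the documents into three equal groups.

**Word vectors.** Take $m_1=\min(m/3,n^3)$ documents from the first group. In each, let $f,f'\in\mathbb R^n$ be the relative frequencies of the main words in the first $\lfloor\ell/2\rfloor$ positions and in the next $\lfloor\ell/2\rfloor$ positions. Let $\vartheta\asymp1$ be the average of $\lambda^{|t-t'|}$ over $t$ in the first block and $t'$ in the second.

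1. Let $\hat C$ be $nd/\vartheta$ times the symmetrized sample cross-covariance of $f$ and $f'$. Let $\hat U\hat U^\top/n$, with $\hat U\in\mathbb R^{n\times d}$, be its best positive semidefinite approximation of rank at most $d$.
2. For each row $\hat u_w$, solve the radial equation $\beta_1(\tilde v_w)\tilde v_w/z=\hat u_w$. If $|\tilde v_w|>2K\sqrt d$, shorten $\tilde v_w$ to that length.
3. Let $\hat s_w$ be $|\tilde v_w|/\sqrt d$, clipped to the smallest interval containing the support of $s$. Put $\hat\psi_w=\tilde v_w/\hat s_w^2$.
4. Obtain $\hat V$ from the matrix with rows $\tilde v_w$ by capping its singular values at $3K\sqrt n$.

**Tensor.** Match each document in the second group with one in the third, and call the main words of the latter $w^\circ_t$. Put
$$\hat c_t=\frac{\sum_{t'\ne t}(\hat\psi_{w_{t'}}-\hat\psi_{w^\circ_{t'}})}{\sum_{t'\ne t}\lambda^{|t-t'|}},\qquad\tilde T=\frac{3d}{pN}\sum_{\text{phrases in group 2}}\hat\psi_{w_t}\otimes\hat\psi_{w'_t}\otimes\hat c_t.$$
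Return the projection $\hat T$ of $\mathcal L^{-1}\tilde T$ onto the Frobenius ball of radius $\sqrt{Kd}$.

### 4.2 Learning from phrases alone

Put $\gamma(x)=d\sqrt e/\beta_1(x)$. For a phrase with vectors $x,y$, define
$$Y_1=\gamma(x)H(x)\otimes y,\qquad Y_2=\gamma(x)\,x\otimes H(y),\qquad Y_3=\gamma(x)H(x)\otimes H(y).$$
In $Y_1$, the vector $y$ occupies the middle slot.

Under (5), the pair $(x,c)$ has density $e^{\langle x,c\rangle-1/2}$ with respect to the law of $(g,c)$. Write $\xi_T=g+T(g,\cdot,g)$. By (4), for every polynomial $\Phi$,
$$\mathbb E[\gamma(x)\Phi(x)\otimes y]=\mathbb E[\Phi(g)\otimes\xi_T],\qquad\mathbb E[\gamma(x)\Phi(x)\otimes H(y)]=\mathbb E[\Phi(g)\otimes(M_gM_g^\top+\theta(g)\xi_T\xi_T^\top)].\tag{8}$$
Gaussian integration now gives
$$\mathbb EY_1=2\,\mathrm{sym}_{13}T,\qquad\mathbb EY_2=2\,\mathrm{sym}_{23}T+C_2(T),\qquad\mathbb EY_3=2B(T,T)+C_3(T).\tag{9}$$
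Here $C_2(T)=\mathbb E[\theta(g)\,g\otimes\xi_T\xi_T^\top]$ and $C_3(T)=\mathbb E[\theta(g)H(g)\otimes\xi_T\xi_T^\top]$. Both depend on $T$ only through $\mathrm{sym}_{13}T$.

For a biquadratic form $F$, put $(\mathcal OF)(x,y)=(F(x,y)-F(y,x))/4$. Reversing the phrase fixes $T^+$ and negates $T^-$, so
$$\mathcal OB(T,T)=B(T^+,T^-)=B(S^+,S^-+A).\tag{10}$$
Once $S$ is known, this equation is linear in $A$.

The algorithm first shortens the rows of $\hat V$ to length at most $2K\sqrt d$. Using these rows, it computes sample means $\bar Y_1,\bar Y_2$ on half of the phrases and $\bar Y_3$ on the other half. All projections below are in Frobenius norm.

1. Project $\bar Y_1/2$ onto $\{\|\cdot\|_\flat\le K\}$ to get $\hat D$.
2. Project $(\mathrm{sym}_{13}+\mathrm{sym}_{23})^\dagger\big(\hat D+(\bar Y_2-C_2(\hat D))/2\big)$ onto $\{\|\cdot\|_\flat\le2K\}$ to get $\hat S$.
3. Put $Z=\mathcal O(\bar Y_3-C_3(\hat D))/2$. Choose an alternating $\hat A$ with $\|\hat A\|_\flat\le K$ that minimizes $\|B(\hat S^+,\hat S^-+\hat A)-Z\|_F$. Return $\hat S$ and $\hat T=\hat S+\hat A$.

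These are convex programs of polynomial size. Because $\theta$ is radial, evaluating $C_2$ and $C_3$ requires only Gaussian moments and one-dimensional integrals. Inverse-polynomial numerical precision suffices in both algorithms.

## 5 Verifying the assumptions

The conditions on $T$ hold for a standard composition rule and for typical tensors. The proofs are in Appendix B.

**Proposition 2.** *Every $K$-balanced tensor is $C$-bounded.*

**Proposition 3.** *The tensor of the coordinatewise product is $1$-balanced and has $\sigma=1/2$. Consequently, $\sigma(T)>0$ outside a proper algebraic set.*

*Moreover, let $T_0$ be $K$-balanced, let $0<\rho\le1$, and let $G$ have independent $N(0,1)$ entries. With probability at least $1-C\rho^{-1}\sqrt{\log d/d}$, the tensor $T=T_0+\rho G/d$ is $(K+3)$-balanced and satisfies $\sigma(T)\ge\rho/4$.*

This perturbation has relative size about $\rho$, and the bound on $\sigma$ loses no factor of $d$.

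## A Omitted proofs for Section 3

Section A.1 compares the finite vocabulary with its infinite limit. Sections A.2 and A.3 prove Theorem 1, Section A.4 proves the lower bounds, and Section A.5 treats bare phrases. Auxiliary results (Lemmas 4–7) are in Appendix C. We use standard Gaussian and spherical concentration, and norm bounds for matrices with independent entries, as in Vershynin (2018).

### A.1 The finite vocabulary

For $r\in\mathbb R^d$, put
$$\omega_r(w)=\frac{e^{\langle v_w,r\rangle}}{\mathbb E_ve^{\langle v,r\rangle}},\qquad\zeta(r)=\operatorname{avg}_w\omega_r(w),\qquad q_r=\frac{\omega_r}{\zeta(r)}.$$
Thus $q_r/n$ is the emission law with parameter $r$. Write $\|q\|_2^2=\operatorname{avg}q^2$ and $\bar v=\operatorname{avg}v_w$. Jensen's inequality gives
$$q_r(w)\le e^{\langle v_w-\bar v,r\rangle}.\tag{11}$$

Call $V$ *regular* if the inequalities of Definition 2 hold and
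$$\max_w|v_w|\le2K\sqrt d,\qquad|\bar v|\le1,\qquad\|V\|\le3K\sqrt n,\qquad\|V_I\|^2\le C(d+|I|\log n)\tag{12}$$
for every set $I$ of rows. Gaussian norm bounds and a union bound over $I$ show that $V$ is regular with probability $1-O(n^{-100})$. For regular $V$, (3) and (11) give $\mathbb E_cq_c(w)^4\lesssim1$ for every $w$.

Call $(V,a,c)$ *good* if $V$ is regular and both $r=c$ and $r=M_ac$ satisfy
$$|r|\le C,\qquad\max_w|\langle v_w,r\rangle|\le C\sqrt{\log n},\qquad\|q_r\|_2\le C.$$

**Lemma 1.** *Let $V,a,c$ be independent, with $a$ uniform. The triple is good with probability $1-O(n^{-100})$. For both choices of $r$, the quantities*
$$\zeta(r)-1,\qquad\operatorname{avg}_wq_r(w)\psi_w-r,\qquad\operatorname{avg}_wq_r(w)H(v_w)-rr^\top,$$
*restricted to the good event, have $L^4$ norms $O(1/\sqrt n)$, $O(\sqrt{d/n})$ and $O(d/\sqrt n)$ respectively. The last bound assumes $s=1$ and uses the Frobenius norm.*

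*Proof.* The function $c\mapsto|M_ac|$ is $\|M_a\|$-Lipschitz and has mean at most $\|M_a\|_F/\sqrt d$. Also, $\langle v_a,M_ac\rangle=\langle v_a+T(v_a,v_a,\cdot),c\rangle$. By Definition 2 and spherical concentration, with probability $1-O(n^{-100})$,
$$|v_a|\lesssim\sqrt d,\qquad|r|\lesssim1,\qquad|\langle v_a,r\rangle|\lesssim\sqrt{\log n}.$$
These conditions involve only $(a,v_a,c)$. Condition on values that satisfy them.

The variables $\langle v_w,r\rangle$ for $w\ne a$ are now independent mixtures of centered Gaussians of bounded variance. This gives the bound on their maximum. Their exponentials have bounded moments of every fixed order. Markov's inequality for the 200th central moment therefore gives $\operatorname{avg}e^{2\langle v_w,r\rangle}\lesssim1$ with probability $1-O(n^{-100})$; the term $w=a$ adds only $n^{-1+o(1)}$. By (11), $\|q_r\|_2\lesssim1$.

On the good event, Jensen's inequality gives $\zeta(r)\gtrsim1$. Moreover,
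$$\operatorname{avg}q_r\psi-r=\zeta(r)^{-1}\operatorname{avg}\omega_r(\psi-r).$$
By (6), the summands with $w\ne a$ are independent and centered, with $L^4$ norm $O(\sqrt d)$. Their average has $L^4$ norm $O(\sqrt{d/n})$, and the remaining term is smaller. The same argument applies to $\omega_r-1$ and to $\omega_r(H-rr^\top)$. ∎

In the corpus, $(w_t,c_t)$ has density $q_c(a)\le n$ with respect to the product law. So each position is good with probability $1-O(n^{-99})$.

Every quantity that we integrate over such a failure event has second moment at most $n^{40}$. By Cauchy–Schwarz these events contribute $O(n^{-29})$, and we omit such terms. In sums over phrases they carry the same factors of $p$ as the main terms, because one may draw a dependent at every position and decide afterwards which to show.

### A.2 Estimating the word vectors

Let $L^2_0$ be the space of mean-zero square-integrable functions on the sphere. Define operators on it by
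$$(W\phi)_w=n^{-1/2}\,\mathbb E_c[q_c(w)\phi(c)],\qquad J\phi=\mathbb E_c[c\,\phi(c)].$$
Note that $\|J\|=d^{-1/2}$. Let $\Psi$ have rows $\psi_w$, and let $U$ have rows $u_w=\beta_1(v_w)v_w/z$.

Let $\mathcal P$ be the average of the $|t-t'|$-step transition operators between the two blocks of a document. By rotation invariance, $\mathcal P$ acts on the spherical harmonics of each degree as a scalar in $[-1,1]$. In degree one this scalar is $\vartheta$. Conditional independence of the emissions gives
$$n\operatorname{Cov}(f,f'\mid V)=W\mathcal PW^*.$$

**Lemma 2.** *There is $\delta=\delta(V)$, with $\mathbb E\delta^2\lesssim d\log n/n$, such that the following hold whenever $V$ is regular and $\delta$ is below a small constant.*

*(a) $\|W\|\lesssim d^{-1/2}$ and $\|n^{-1/2}\Psi^\top W-J\|\lesssim\delta d^{-1/2}$.*

*(b) All singular values of $X=U/\sqrt n$ are $\asymp1$, and $(d/\vartheta)W\mathcal PW^*=XX^\top+R+E$. Here $R$ is symmetric, $RX=0$, $\|R\|\lesssim\delta+1/d$ and $\|E\|\lesssim\delta$.*

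*Proof.* Define $W_0$ like $W$, with $\omega$ in place of $q$. Bounding the operator norm by the Hilbert–Schmidt norm and using Lemma 1,
$$\mathbb E\|W-W_0\|^2\le\mathbb E\big[\|q_c\|_2^2(1-\zeta(c))^2\big]\lesssim1/n.$$

Let $\tilde\omega_w\in L^2_0$ be the centered version of $c\mapsto\omega_c(w)$. Consider the independent vectors $y_w=(\psi_w/\sqrt d,\ \tilde\omega_w)$. Let $\Sigma$ and $\hat\Sigma$ be their true and empirical second-moment operators.

The lower right block of $\hat\Sigma$ is $W_0^*W_0$. Its expectation is the operator on $L^2_0$ with kernel $z^{-2}\,\mathbb E_se^{s^2(1+\langle c,c'\rangle)}$. By Lemma 7(b), this operator is a scalar on each degree. The scalar is $\asymp1/d$ in degree one and $O(d^{-2})$ in higher degrees. The upper left block of $\Sigma$ is also $O(1/d)$, so $\|\Sigma\|\lesssim1/d$.

By (3), $|y_w|^2\lesssim e^{C|g_w|^2/d}$. Since $d\ge\log^2n$, it follows that $\mathbb E\max_w|y_w|^4\lesssim1$. Lemma 4 gives $\mathbb E\|\hat\Sigma-\Sigma\|^2\lesssim\log n/(dn)$. We may therefore take
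$$\delta=d\|\hat\Sigma-\Sigma\|+\sqrt d\,\|W-W_0\|.$$

The bound on $\|W\|$ follows at once. The off-diagonal block of $\hat\Sigma$ is $\Psi^\top W_0/\sqrt{nd}$, and by (6) its expectation is $J/\sqrt d$. Together with $\|\Psi\|\lesssim\sqrt n$, this proves (a).

Split $W_0=W_1+W_2$ into its parts on degree one and on higher degrees. By (4), $dW_1W_1^*=XX^\top$. The block structure of $\Sigma$ shows that the $d$ singular values of $W_1$ are $\asymp d^{-1/2}$, and that
$$\|W_1^*W_2\|\le\delta/d,\qquad\|W_2\|^2\lesssim d^{-2}+\delta/d.$$
If $\Pi$ projects onto the range of $X$, then $\|\Pi W_2\|\lesssim\delta/\sqrt d$. Finally, $W_0\mathcal PW_0^*=\vartheta W_1W_1^*+W_2\mathcal PW_2^*$. So (b) holds with $R=(d/\vartheta)(I-\Pi)W_2\mathcal PW_2^*(I-\Pi)$. ∎

**Lemma 3.** *There is an orthogonal $Q$, depending only on $V$ and the first group, such that $\eta=n^{-1/2}(\|\hat VQ-V\|+\|\hat\Psi Q-\Psi\|)$ satisfies*
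$$\mathbb E\min(1,\eta^2)\lesssim\log^2n\,\Big(\frac{nd^2}{N\ell}+\frac dn+\frac\iota d\Big).$$

*Proof.* By Markov's inequality, we may assume that $V$ is as in Lemma 2.

*Sampling error.* Put $\pi=\mathbb E[f\mid V]$. Its entries are $O(1/n)$. Conditioning on the walk gives
$$\|\operatorname{Cov}(f\mid V)\|\lesssim\frac1{n\ell}+\frac{\|W\|^2}n\lesssim\frac1{n\ell},$$
and the same holds for $f'$. Given $V$, apply Lemma 4 to the vectors $\sqrt\ell\,(f-\pi,f'-\pi)$. Their second-moment operator has norm $O(1/n)$.

The squared length of such a vector is at most a constant times the largest multiplicity of a main word in its document. When $\max_{w,t}|\langle v_w,c_t\rangle|\lesssim\sqrt{\log n}$, the probability that some word occurs $k$ times is at most $n(\ell n^{-1+o(1)})^k\le n^{1-k/4}$. Take $k=200$ and use $m_1\le n^3$. Then the parameter $b$ of Lemma 4 satisfies $\mathbb E_Vb^2\lesssim1$.

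Put $\Gamma=nd^2\log n/(\ell^2m_1)$. Multiplying the error in Lemma 4 by $nd/(\vartheta\ell)$ shows that, with centering at $\pi$, the matrix $\hat C$ has mean squared operator error $O(\Gamma+\Gamma^2)$. Centering at the sample means instead changes $\hat C$ by a matrix of expected norm $O(nd/(\ell m_1))=O(\Gamma)$. Therefore $\epsilon_1=\delta+\|\hat C-(d/\vartheta)W\mathcal PW^*\|$ satisfies
$$\mathbb E\min(1,\epsilon_1^2)\lesssim\log n\,\Big(\frac{nd^2}{N\ell}+\frac dn\Big).$$
We may assume that $\epsilon_1$ is below a small constant. Lemmas 2(b) and 5 then give $Q$ with $\|\hat UQ-U\|\lesssim\epsilon_1\sqrt n$. The remaining steps commute with rotations, so take $Q=I$.

*Radial corrections.* We have $\tilde v_w=\alpha(|\hat u_w|/\sqrt d)\hat u_w$ and $v_w=\alpha(|u_w|/\sqrt d)u_w$ for a single function $\alpha$. By (3), the map $\tau\mapsto\tau\beta_1(\tau\sqrt d\,e_1)/z$ has derivative at least $1/z$. Also, $\log\beta_1(\tau\sqrt d\,e_1)$ has derivative at most $2K$ on $[0,2K]$. Hence $\alpha(t)$ and $t\alpha(t)$ are bounded and $C$-Lipschitz.

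Next, $\operatorname{avg}|\hat u_w-u_w|^2/d\lesssim\epsilon_1^2$, because $\hat U-U$ has $d$ columns. Consequently $\operatorname{avg}(\hat s_w-s_w)^2\lesssim\epsilon_1^2+\epsilon_2^2$, where
$$\epsilon_2^2=\iota\operatorname{avg}\big(|v_w|/\sqrt d-s_w\big)^2,\qquad\mathbb E\epsilon_2^2\lesssim\iota/d.$$
It follows that $\tilde V-V$ and $\hat\Psi-\Psi$ both have the form $D_1(\hat U-U)+D_2V$. Here $D_1,D_2$ are diagonal with bounded entries, and $\|D_2\|_F^2\lesssim n(\epsilon_1^2+\epsilon_2^2)$.

Put $I_t=\{w:(D_2)_{ww}^2>t\}$. By (12),
$$\|D_2V\|^2\le\int_0^C\|V_{I_t}\|^2\,dt\lesssim d+\|D_2\|_F^2\log n.$$
Capping the singular values at most doubles the operator error. Thus $\eta^2\lesssim d/n+(\epsilon_1^2+\epsilon_2^2)\log n$. ∎

### A.3 Estimating the tensor

*Proof of Theorem 1.* For regular $V$ we always have $\mathrm{err}\lesssim1$. We may therefore assume that $\delta$ is small and that $\eta\le1$. Condition on $V$ and the first group, and rotate so that $Q=I$.

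Put $\hat F(r)=\operatorname{avg}q_r\hat\psi$ and $F(r)=\operatorname{avg}q_r\psi$. At good triples, $|\hat F(r)|\lesssim1$ and $|\hat F(r)-F(r)|\lesssim\eta$. Also, $|\hat\psi_w|^2\lesssim d$ for all $w$.

*Variance.* Given the two walks, the summands of $\hat c_t$ are independent and have means of size $O(1)$. The denominator is $\asymp\ell$. Hence $\mathbb E|\hat c_t|^2\lesssim1+d/\ell\lesssim d/\ell$.

Expand the squared norm of one document's contribution to the sum in $\tilde T$. The diagonal terms total $O(p\ell\cdot d^2\cdot d/\ell)$. In an off-diagonal term, first average over the two dependents. Given the walks and main words, they are independent and their features have means of size $O(1)$. Since $|\langle\hat\psi_{w_t},\hat\psi_{w_{t'}}\rangle|\lesssim d$, these terms total $O(p^2\ell^2\cdot d\cdot d/\ell)$. Both totals are $O(pd^3)$, so
$$\mathbb E\|\tilde T-\mathbb E\tilde T\|_F^2\lesssim\frac{d^2}{p^2N^2}\,m\,pd^3=\frac{d^5}{pN\ell}.$$

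*Bias.* Let $\chi_t(c)=\mathbb E[\hat c_t\mid c_t=c]$. The subtraction in $\hat c_t$ makes this function exactly mean zero. On $L^2_0$, the map $\phi\mapsto\mathbb E[\chi_t\phi]$ equals $n^{-1/2}\hat\Psi^\top W\mathcal P_t$. Here $\mathcal P_t$ is the sum of the $|t-t'|$-step transition operators over $t'\ne t$, divided by $\sum_{t'\neq t}\lambda^{|t-t'|}$. We have $\|\mathcal P_t\|\lesssim1$ and $J\mathcal P_t=J$. So Lemma 2(a) gives
$$\|\chi_t(c)-c\|_*\lesssim(\eta+\delta)/\sqrt d.$$

Given $c_t$, the phrase at $t$ is independent of $\hat c_t$. Therefore
$$\mathbb E\tilde T=\frac d\ell\sum_t\mathbb E_c\operatorname{avg}_a\ \hat\psi_a\otimes q_c(a)\hat F(M_ac)\otimes\chi_t(c).$$
The middle factor has $L^2$ norm $O(1)$ under the product law of $(a,c)$. We make three replacements and bound each by Lemma 6.

- Replacing $\chi_t(c)$ by $c$ costs $O(\sqrt d\,(\eta+\delta))$.
- Replacing $\hat\psi_a$ by $\psi_a$ costs $O(\sqrt d\,\eta)$, since $\|c\|_*=d^{-1/2}$.
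- With $r=M_ac$, replacing $q_c(a)\hat F(r)$ by $\omega_c(a)r$ costs $O(\sqrt d)$ times the $L^2$ norm of
$$q_c(a)\big[(\hat F(r)-F(r))+(F(r)-r)+(1-\zeta(c))r\big].$$
The first part has norm $O(\eta)$. By Lemma 1 and Hölder's inequality, the other two have mean square $O(d/n)$ after averaging over $V$.

By (4), what remains is
$$\operatorname{avg}_a\ \psi_a\otimes\frac{\beta_1(v_a)}z\,M_a\big(I+\theta(v_a)v_av_a^\top\big).$$
Over the draw of $V$, these summands are independent, and by (7) their mean is $\mathcal LT$. Every fixed $L^k$ norm of $|\psi_a|$ and of $\|M_a\|_F$ is $O(\sqrt d)$, and those of the other factors are $O(1)$. So the average has mean squared error $O(d^2/n)$.

Both $\mathcal L^{-1}$ and the final projection are contractions. Dividing the squared errors by $d$ and applying Lemmas 2 and 3 completes the proof. ∎

### A.4 Lower bounds

*Proof of Theorem 2.* We first bound the average trace $\mathcal I$ of the Fisher information of the corpus. Condition on the positions of the phrases, and assume for now that $\ell\le d$.

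*What a document reveals.* Let $\mu_t=\mathbb E[c_t\mid\text{document},V]$. Given $V$, the mutual information between the walk and the words is at most the expected divergence of the conditional law of the words from the uniform law. Each emission contributes at most $\log\|q_r\|_2^2$ to this divergence, so the total is $O(\ell)$.

By the variational formula for divergence and (3), the divergence of the posterior of $c_t$ from the uniform law is at least
$$\sup_x\{\langle x,\mu_t\rangle-|x|^2/2d\}=d|\mu_t|^2/2.$$
Therefore
$$\mathbb E|\mu_t|^2\lesssim\ell/d.\tag{13}$$

*Information about $T$.* Let $T$ be $(K+1)$-balanced, and consider a document with $k$ phrases $(a_t,b_t)$. Put $\nu_t=\operatorname{avg}_wq_{M_{a_t}c_t}(w)v_w$. At good positions, $|\nu_t|\lesssim1$. The score is the conditional expectation of the complete-data score, so it equals
$$\sum_tv_{a_t}\otimes v_{b_t}\otimes\mu_t-\mathbb E\Big[\sum_tv_{a_t}\otimes\nu_t\otimes c_t\,\Big|\,\text{document},V\Big].$$
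The second part has mean square $O(k^2d)$. By (13), the diagonal terms in the squared norm of the first part total $O(kd\ell)$.

For the off-diagonal terms, note that independent words $a,a'$ with densities $q,q'$ satisfy
$$\mathbb E|\langle v_a,v_{a'}\rangle|\le\|q\|_2\|q'\|_2\,\|V^\top V/n\|_F\lesssim\|q\|_2\|q'\|_2\sqrt d.$$
Use $|\mu_t|\le1$, and apply this bound first to the dependents and then to the main words. The off-diagonal terms total $O(k^2d)$. Since $k\le\ell$ and $\mathbb Ek=p\ell$, we obtain $\mathcal I\lesssim pN\ell d$.

*Information about $V$.* Let $T=0$. List the at most $2\ell$ words of a document as $w_i$, with discourse vectors $c_i$ and posterior means $\mu_i$. The score for $V$ is
$$\sum_ie_{w_i}\mu_i^\top-\mathbb E\Big[\sum_i(q_{c_i}/n)\,c_i^\top\,\Big|\,\text{document},V\Big].$$
Two given words coincide with probability $O(1/n)$, and $\mathbb E|q_{c_i}/n|^2\lesssim1/n$. By (13), the mean square of the score is $O(\ell^2/d+\ell^2/n)$. Hence $\mathcal I\lesssim N\ell/d$.

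*Revealed discourse vectors.* For any $\ell$, the complete-data scores are sums of martingale differences. Their mean squares are $O(d^2)$ per phrase for $T$ and $O(1)$ per word for $V$. So the two bounds on $\mathcal I$ hold with $d$ in place of $\ell$ when the walk is revealed. Thus they hold with $\ell_*$ in the original problem.

*Proof of (i).* Put $\varepsilon^2=\min\{\rho^2,d^4/(pN\ell_*)\}$ and $\tau=\varepsilon/(C_1d)$ for a large constant $C_1$. Give the entries of $T-T_0$ independent densities $\tau^{-1}\cos^2(\pi t/2\tau)$ on $[-\tau,\tau]$. The Fisher information of this prior has trace $\pi^2d^3/\tau^2\asymp d^5/\varepsilon^2$.

Outside an event of probability $O(e^{-d})$, we have $\|T-T_0\|_\flat\le\rho$. On that event, the complete-data bound $O(pNd^2)$ still applies. So the average information is $O(pN\ell_*d)=O(d^5/\varepsilon^2)$. By Lemma 7(c), the Bayes risk is $\gtrsim d\varepsilon^2$.

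Clipping the estimator to the support of the prior cannot increase its loss there. After clipping, the exceptional event contributes only $O(e^{-d}d\varepsilon^2)$ to the risk. This proves (i).

*Proof of (ii).* Reveal all the scales as well. The unknown rows have $\asymp nd$ Gaussian coordinates, and their prior information has trace $O(nd)$. By Lemma 7(c), the risk is $\gtrsim(nd)^2/(nd+N\ell_*/d)$. ∎

*Proof of Corollary 1.* The upper bound follows from Theorem 1 and Proposition 2.

For the lower bound, let $Q$ attain the minimum in $\mathrm{err}$. A learner who is given the first half $V_1$ of $V$ can compute an orthogonal $\hat Q$ minimizing $\|\hat V_1\hat Q-V_1\|_F$. Then $O=Q^\top\hat Q$ satisfies
$$\|V_1(O-I)\|_F\le2\|\hat VQ-V\|_F\le2\sqrt{nd}\,\mathrm{err}.$$
With probability $1-e^{-\Omega(n)}$, all singular values of $V_1$ and $V$ are $\asymp\sqrt n$. In that case $\|O-I\|_F\lesssim\sqrt d\,\mathrm{err}$. Also, $\|T^O-T\|_F\le3\|T\|_\flat\|O-I\|_F$.

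It follows that $\hat V\hat Q$ and $\hat T^{\hat Q}$ have normalized risks $O(\mathbb E\,\mathrm{err}^2+e^{-\Omega(n)})$, with no rotation allowed. Apply Theorem 2 with $T_0=0$ and $\rho=1$. ∎

### A.5 Phrases without context

*Proof of Proposition 1.* The law of $x$ does not depend on $T$. Given $x$, the vector $c$ has density $e^{\langle x,c\rangle}/\beta_0(x)$. So for every $u\in\mathbb R^d$,
$$\mathbb E[e^{\langle u,y\rangle}\mid x]=e^{|u|^2/2}\,\frac{\beta_0(x+u+T(x,u,\cdot))}{\beta_0(x)}.$$
Since $\beta_0$ is a strictly increasing function of length, statements 1 and 2 are equivalent.

Put $D=T'-T$ and expand the squared lengths in statement 2. The terms of bidegrees $(2,1)$ and $(1,2)$ agree exactly when $D(x,y,x)=D(x,y,y)=0$ for all $x,y$. This says that $D$ is alternating. The terms of bidegree $(2,2)$ agree exactly when $B(T+T',D)=0$. So statements 2 and 3 are equivalent.

Applying $\mathcal O$ to the last equation gives $B(T^+,D)=0$. If $\sigma(T)>0$, this forces $D=0$. ∎

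*Proof of Theorem 3.* The algorithm commutes with rotations, so take $Q=I$. The left side of the claim is always $O(1)$, so we may assume $n\ge d^3$. By Lemma 4, the function $w\mapsto H(v_w)$ satisfies $\|H\|_*\lesssim1$, except with probability $O(d^2\log n/n)$. Assume that this holds and that $V$ is regular. Put
$$\Delta^2=d^5/m+d^4/n+d^6\eta^2.$$

Write $Y_i=\gamma(x)\Phi(x)\otimes\Phi'(y)$, where each of $\Phi,\Phi'$ is the identity or $H$. We split the deviation of $\bar Y_i$ from (9) into three errors.

*Sampling.* By (3) and (11), the density of a phrase $(a,b)$ with respect to the uniform law on pairs is at most
$$\beta_0\big(v_a-\bar v+M_a^\top(v_b-\bar v)\big)\lesssim1.\tag{14}$$
Also $\gamma\lesssim d$. So, when computed with the true vectors, $Y_i$ has second-moment operator of norm $O(d^2)$. Given $V$, apply to its sampling error any fixed contraction of rank at most $d^3$. The result has mean square $O(d^5/m)$. For $Y_1$ and $Y_2$, this bounds the entire sampling error.

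*Vocabulary.* With $r=M_ac$,
$$\mathbb E[Y_i\mid V]=\mathbb E_c\operatorname{avg}_a\ \gamma(v_a)\Phi(v_a)\otimes q_c(a)\operatorname{avg}_bq_r(b)\Phi'(v_b).$$
Replace the second tensor factor by $\omega_c(a)\,\mathbb E^r\Phi'$. Since $\|\gamma\Phi\|_*\lesssim d$, Lemmas 1 and 6 bound the mean squared change by $O(d^2\cdot d^2/n)$.

By (4), what remains is an average of $n$ independent copies of the integrand on a right-hand side of (8). That integrand has mean square $O(d^4)$. So $\mathbb E[Y_i\mid V]$ differs from (9) by $O(d^4/n)$ in mean square.

*Word vectors.* Shortening the rows of $\hat V$ does not increase their error. On the ball of radius $2K\sqrt d$, both $\gamma$ and $H$ have size $O(d)$ and Lipschitz constant $O(\sqrt d)$. Thus $Y_i$ is $O(d^{5/2})$-Lipschitz there. By (14), using $\hat V$ changes $\bar Y_i$ by $O(d^5\cdot d\eta^2)$ in mean square.

*Steps 1 and 2.* The three bounds give $\mathbb E\|\hat D-\mathrm{sym}_{13}T\|_F^2\lesssim\Delta^2$.

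For any tensor $D$, the vector $D(g,\cdot,g)$ has mean of length at most $\sqrt d\,\|D\|_\flat$ and total variance at most $2\|D\|_F^2$. By Gaussian hypercontractivity, its $L^4$ norm is $O(\sqrt d\,\|D\|_\flat)$. Using Lemma 6 and $\theta\le1/d$, we get for $i=2,3$
$$\|C_i(\hat D)-C_i(T)\|_F\lesssim\frac1d\big(\|\xi_{\hat D}\|_{L^4}+\|\xi_T\|_{L^4}\big)\|\xi_{\hat D}-\xi_T\|_{L^4}\lesssim\|\hat D-\mathrm{sym}_{13}T\|_F.$$
Permuting slots preserves $\|\cdot\|_\flat$, so $\|A\|_\flat\le K$ and $\|S\|_\flat\le2K$. By (1) and (9), $\mathbb E\|\hat S-S\|_F^2\lesssim\Delta^2$.

*Step 3.* Let $\Pi$ project onto the space $\{B(\hat S^+,D):D\text{ alternating}\}$. It has rank at most $d^3$. Given $V$ and $\hat V$, it is independent of the second half of the sample. Apply the sampling bound to the contraction $\Pi\mathcal O$. With the other error bounds and (10), this gives
$$\mathbb E\|\Pi(Z-B(T^+,T^-))\|_F^2\lesssim\Delta^2.$$

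The true $A$ is feasible in Step 3. By (2), its fitted value $Z_0=B(\hat S^+,\hat S^-+A)$ satisfies $\|Z_0-B(T^+,T^-)\|_F\lesssim\|\hat S-S\|_F$.

The feasible fitted values form a closed convex subset of $Z_0+\operatorname{range}\Pi$. Projection onto a convex set is a contraction, so
$$\|B(\hat S^+,\hat A-A)\|_F\le\|\Pi(Z-Z_0)\|_F.$$
Finally, $T^+=S^+$ and $\|\hat A-A\|_\flat\le2K$. Using (2) once more,
$$\sigma(T)\|\hat A-A\|_F\le\|B(S^+,\hat A-A)\|_F\le\|\Pi(Z-Z_0)\|_F+2K\|\hat S-S\|_F.$$
The right side has mean square $O(\Delta^2)$. Since $\sigma(T)\le K$, dividing by $d$ proves the theorem. ∎

## B Omitted proofs for Section 5

Both proofs use Gaussian decoupling. Let $\mathcal K$ be bilinear with values in a normed space, and let $G,G'$ be independent standard Gaussian arrays. For $k\ge1$,
$$\|\mathcal K(G,G)-\mathbb E\mathcal K(G,G)\|_{L^k}\le\|\mathcal K(G,G')+\mathcal K(G',G)\|_{L^k}.\tag{15}$$
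To see this, use Jensen's inequality to replace the mean by $\mathcal K(G',G')$. Then substitute the independent pair $(G\pm G')/\sqrt2$ for $(G,G')$.

*Proof of Proposition 2.* Let $k=\lceil200\log n\rceil$. We have $\|T(g,\cdot,\cdot)\|_F\le K|g|$. By Lemma 7(a), $\|T(g,\cdot,\cdot)\|$ has $L^k$ norm $O(\sqrt k)$.

Gaussian concentration in $g'$ then bounds the $L^k$ norm of $T(g,g',\cdot)$ by $O(\sqrt d+k)=O(\sqrt d)$. The mean of $T(g,g,\cdot)$ has length at most $K\sqrt d$, so (15) gives the same bound for that vector.

Apply Markov's inequality and a union bound over $a,b$. Since $\log n\le d/\log n$, all the conditions of Definition 2 follow. ∎

*Proof of Proposition 3.* The flattenings of the coordinatewise product have orthonormal rows. For this tensor and an alternating $D$, the form $B(T^+,D)$ is $\sum D_{ijk}\,x_ix_ky_jy_k$, summed over distinct $i,j,k$. Different triples give different monomials, and symmetrization spreads each coefficient over four entries. Hence $\sigma=1/2$.

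The condition $\sigma(T)=0$ says that a matrix depending linearly on $T$ lacks full column rank. It therefore defines an algebraic set, which is proper by this example.

For the last claim, let $P$ be symmetric in its first two slots, and put $E_{ii'jj'}=\sum_kP_{ijk}D_{i'j'k}$. Let $\tau_1$ exchange $i,i'$ and let $\tau_2$ exchange $j,j'$. Then
$$\|B(P,D)\|_F^2=\tfrac14\langle E,(1+\tau_1)(1+\tau_2)E\rangle.$$
The tensor $E$ is symmetric in $(i,j)$ and antisymmetric in $(i',j')$. It follows that $\langle E,\tau_1\tau_2E\rangle=0$ and $\langle E,\tau_1E\rangle=\langle E,\tau_2E\rangle$. Write $P_j=P(\cdot,e_j,\cdot)$, and likewise for $D$. We obtain
$$\|B(P,D)\|_F^2=\frac14\sum_{j,j'}\Big(\|P_jD_{j'}^\top\|_F^2+2\operatorname{tr}\big[(P_jD_{j'}^\top)^2\big]\Big).\tag{16}$$

Let $\mathcal K(P,P')$ be the quadratic form $D\mapsto\langle B(P,D),B(P',D)\rangle$ on alternating tensors. Polarizing (16) gives
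$$\|\mathcal K(P,P')\|\le\Big\|\sum_jP_j^\top P'_j\Big\|+\Big\|\sum_j(P'_j)^\top\otimes P_j\Big\|.$$
If $P'$ is replaced by $G$, both matrices on the right are Gaussian series with variance parameter at most $d\|P\|_\flat^2$. The tensor $G^+$ is the average of two tensors distributed as $G$. So Lemma 7(a) gives
$$\mathbb E\|\mathcal K(P,G^+)\|\lesssim\|P\|_\flat\sqrt{d\log d}.$$
Since $\mathbb E\|G^+\|_\flat\lesssim d$, inequality (15) now gives
$$\mathbb E\|\mathcal K(G^+,G^+)-\mathbb E\mathcal K(G^+,G^+)\|\lesssim d\sqrt{d\log d}.$$

We have $\sum_j\mathbb E\,G^+_{ijk}G^+_{i'jk'}=\frac{d+1}2\delta_{ii'}\delta_{kk'}$. Substituting this into (16) gives $\mathbb E\mathcal K(G^+,G^+)=\frac{(d+1)(d+2)}8I$.

Expand $\mathcal K(T^+,T^+)$ and discard the nonnegative form $\mathcal K(T_0^+,T_0^+)$. This yields $\sigma(T)^2\ge\rho^2/8-\Xi$, where $\Xi\ge0$ and $\mathbb E\,\Xi\lesssim\rho\sqrt{\log d/d}$. Markov's inequality gives the claim about $\sigma$. Finally, $\|G\|_\flat\le3d$ with probability $1-O(e^{-d})$, which gives balancedness. ∎

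## C Auxiliary lemmas

The first lemma is a form of the inequality of Rudelson (1999).

**Lemma 4.** *Let $y_1,\dots,y_m$ be independent and identically distributed in a Hilbert space. Let $\Sigma$ and $\hat\Sigma$ be their true and empirical second-moment operators. Put $b^2=\mathbb E\max_i|y_i|^4$ and $\kappa=b\log(2m)/m$. Then $\mathbb E\|\hat\Sigma-\Sigma\|^2\lesssim\kappa\|\Sigma\|+\kappa^2$.*

*Proof.* Call the left side $x^2$. Symmetrize with Gaussian multipliers, and apply Lemma 7(a) on the span of the $y_i$. This gives
$$x^2\lesssim\frac{\log(2m)}m\,\mathbb E\big[\max_i|y_i|^2\,\|\hat\Sigma\|\big]\le\kappa(\|\Sigma\|+x).$$
Solving for $x$ proves the lemma. ∎

**Lemma 5.** *Let $X\in\mathbb R^{n\times d}$ have all singular values $\asymp1$. Let $\hat C=XX^\top+R+E$, where $R$ and $E$ are symmetric with sufficiently small norms and $RX=0$. Let $\hat X\hat X^\top$, with $\hat X\in\mathbb R^{n\times d}$, be the part of $\hat C$ on its top $d$ eigenvectors. Then $\|\hat XQ-X\|\lesssim\|E\|$ for some orthogonal $Q$.*

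*Proof.* Let $\Pi$ and $\hat\Pi$ project onto the ranges of $X$ and $\hat X$. The matrix $XX^\top+R$ has a constant gap after its top $d$ eigenvalues. The Davis–Kahan theorem therefore gives $\|\hat\Pi-\Pi\|\lesssim\|E\|$. Hence $\hat X\hat X^\top=\hat\Pi\hat C\hat\Pi=XX^\top+O(\|E\|)$.

So $Y=X^\dagger\hat X$ satisfies $YY^\top=I+O(\|E\|)$, and it is within $O(\|E\|)$ of an orthogonal matrix. The claim follows from $\hat X=XY+(\hat\Pi-\Pi)\hat X$. ∎

**Lemma 6.** *If $a$ and $c$ are independent, then*
$$\|\mathbb E\,f(a)\otimes R(a,c)\otimes f'(c)\|_F\le\|f\|_*\|f'\|_*\|R\|_{L^2}.$$
*This includes the scalar case $f'=1$.*

*Proof.* Pair the left side with a tensor $X$ of unit Frobenius norm, and apply Cauchy–Schwarz. By independence, $\mathbb E|X(f(a),\cdot,f'(c))|^2\le\|f\|_*^2\|f'\|_*^2$. ∎

The last lemma collects three published results.

**Lemma 7.**

*(a) (Gaussian matrix series; Tropp, 2015.) Let $A_i$ be fixed $D\times D$ matrices, with variance parameter $\nu=\max\{\|\sum A_iA_i^\top\|,\|\sum A_i^\top A_i\|\}$. For independent standard Gaussians $g_i$ and $k\ge1$, the $L^k$ norm of $\|\sum g_iA_i\|$ is $O(\sqrt{\nu(k+\log D)})$.*

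*(b) (Funk–Hecke formula; Atkinson and Han, 2012.) With respect to the uniform law on the sphere, the kernel $e^{\alpha\langle c,c'\rangle}$ acts on spherical harmonics of degree $k\ge1$ as the scalar*
$$\frac{\alpha^k\beta_k(\alpha e_1)}{d(d+2)\cdots(d+2k-2)}.$$

*(c) (van Trees inequality; Gill and Levit, 1995.) Consider a smooth positive likelihood on a finite sample space, with a parameter in $\mathbb R^D$. Let the prior be Gaussian, or have a continuously differentiable density on a cube that vanishes on the boundary. Let $\mathcal J$ be the trace of the Fisher information of the prior, and let $\mathcal I$ be the prior average of the trace of the Fisher information of the data. Then every estimator has Bayes squared error at least $D^2/(\mathcal I+\mathcal J)$.*

We apply (c) conditionally on the side information and then average, using the convexity of its right side in $\mathcal I$.
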